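# Ranking under Weak Stochastic Transitivity with Hard Pairs at Known Ranks: From Quadratic to Cubic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact ranking of $N$ items from $M$ consistent noisy oracles under weak stochastic transitivity (WST). The best known sample complexity is $\widetilde O(N\sum_r H_r)$, where $H_r$ is the hardness of comparing the items of ranks $r$ and $r+1$. Jin et al. (2025) asked whether there is an instance-dependent lower bound. We show that the answer depends on where the hard pairs lie. Suppose the learner must succeed with probability $3/4$ and is given an upper bound on each $H_r$, equal to $H\ge N^2$ at $k$ ranks and constant elsewhere. We give an algorithm that uses $\widetilde O(\min\{k^3,Nk\}H)$ comparisons, which removes the factor $N$ when $k<\sqrt N$. Our main result is that this rate is optimal for some choice of the $k$ ranks, up to logarithms and a factor $2^{O(\sqrt{\log k})}$. For the most favorable choice the rate is $\widetilde\Theta(k^2H)$, and if the $k\ge2$ ranks are withheld it is $\widetilde\Theta(NkH)$. For arbitrary bounds $H_r\le h_r$ we prove the lower bound $\widetilde\Omega(\sum_{r,s}\min\{h_r,h_s\})$, which is tight when $h$ is monotone.

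## 1. Introduction

A leaderboard built from noisy comparisons often has a few near-ties among many clear differences, and the near-ties consume most of the annotation budget. Under strong stochastic transitivity (SST), each costs roughly as much as comparing the two items involved. Under *weak stochastic transitivity (WST)*, a better item only has to win with probability above $1/2$. Distant items may then be almost impossible to compare, so the learner must also search for the pairs worth comparing.

Lou et al. (2022) showed that this search costs at most a factor $N$ with one oracle. Jin et al. (2025) extended the result to multiple oracles and obtained $\widetilde O(N\sum_rH_r)$. Their lower bound concerns approximate ranking on instances in which every pair but one is an exact tie. They left open whether an instance-dependent lower bound exists.

We study the complexity of ranking as a function of the parameters in their upper bound. Fix a *profile* $h=(h_1,\dots,h_{N-1})$, consider all instances with $H_r\le h_r$, and let the algorithm depend on $h$. Write $h_{(1)}\ge h_{(2)}\ge\cdots$ for the sorted entries. All lower bounds below are for the worst case over the stated class, at success probability $3/4$. Our contributions are as follows.

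1. We prove that every profile requires $\widetilde\Omega(\sum_j j\,h_{(j)})$ comparisons, and that this is tight for monotone profiles. Up to logarithms, it is therefore the largest lower bound that ignores the order of the entries.

2. We give an algorithm with sample complexity $\widetilde O((\kappa+1)^2\sum_jh_j+N\sum_{j>\kappa}h_{(j)})$ for any chosen $\kappa$. It stays correct when the profile is wrong. Hence $N\sum_rH_r$ is not an instance-dependent lower bound in general.

3. As our main result, we show that some rearrangement of every profile requires $N^{-o(1)}\sum_j\min\{j^2,N\}h_{(j)}$ comparisons. For profiles with $k$ entries equal to $H\ge N^2$ and the rest constant, this nearly matches the algorithm for every $k$.

4. We show that a learner who is given the entries of $h$ without their order needs $\widetilde\Omega(N\sum_{j\ge2}h_{(j)})$ comparisons. Thus the improvement in item 2 requires knowledge of the ranks.

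## 2. Related work

**Active ranking.** Ren et al. (2019) proved lower bounds for exact ranking that are linear in the adjacent hardnesses up to logarithms, together with an algorithm that is optimal under SST and mild further conditions. Falahatgar et al. (2018) showed that WST alone can force quadratically many comparisons, even for approximate maximum selection. The closest results to ours are the upper bounds of Lou et al. (2022) and Jin et al. (2025). Our pruning routine borrows their idea of comparing a candidate with all other items at increasing precision.

**Multiple oracles and local bounds.** The hardness factor and the comparison routine that we use come from Saad et al. (2023). They rank experts with monotone performance, where the cost is linear in the hardnesses up to logarithms. Saad et al. (2026) prove lower bounds for Condorcet winner identification over classes that fix the parameters of their upper bound. Our classes are chosen in the same spirit.

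**Sorting with forbidden pairs.** In generalized sorting (Huang et al., 2011), the comparable pairs are known. In that model, Goswami and Jacob (2024) complete an order with $k$ missing adjacent pairs in $O(k^2\log N)$ comparisons by binary search. In our model the informative pairs are unknown.

**Techniques.** Reductions from noisy to exact queries go back to Feige et al. (1994); see also Ben-David and Blais (2020) and Gu et al. (2025). We prove a version for sparse inputs, using the one-sided coins of Jin et al. (2025). The use of sunflowers to find disjoint sets with equal sums is due to Erdős and Sárközy (1992). The charging argument for our algorithm is of the local-ratio type (Bar-Yehuda and Even, 1985).

*Table 1: Sample complexity when $k$ entries of the profile equal $H\ge N^2$ and the others are constant.*

| The $k$ hard ranks | Upper bound | Lower bound |
|---|---|---|
| Unknown, $k\ge2$ | $\widetilde O(NkH)$ (Jin et al., 2025) | $\Omega(NkH)$ (Theorem 5.7) |
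| Known, worst choice | $\widetilde O(\min\{k^3,Nk\}H)$ (Theorem 5.1) | $\Omega(\min\{k^3,Nk\}H)/2^{O(\sqrt{\log k})}$ (Theorem 5.5) |
| Known, best choice | $\widetilde O(k^2H)$ (Theorem 5.3) | $\widetilde\Omega(k^2H)$ (Theorem 5.4) |

## 3. Preliminaries

There are $N\ge2$ items and $M\ge1$ oracles. When asked to compare $i$ and $j$, oracle $u$ prefers $i$ with probability $p^u_{i,j}=1-p^u_{j,i}$, independently of the past.

**Assumption 3.1** (Consistency and WST). There is a ranking $\sigma$ such that $p^u_{i,j}>1/2$ for every $u$ whenever $\sigma(i)<\sigma(j)$.

The *gap* and the *hardness* of a pair are
$$\Delta^u_{i,j}=|p^u_{i,j}-1/2|,\qquad H_{i,j}=M\Big/\sum_u(\Delta^u_{i,j})^2\ \ge 4.$$
*Link* $r$ is the arc from $\sigma^{-1}(r)$ to $\sigma^{-1}(r+1)$, and $H_r$ denotes its hardness.

**Definition 3.2.** For $h\in[4,\infty)^{N-1}$, let $\mathcal P(h)$ be the set of instances that satisfy Assumption 3.1 and have $H_r\le h_r$ for all $r$. Let $Q(h)$ be the least $T$ such that some algorithm making at most $T$ comparisons returns $\sigma$ with probability at least $3/4$ on every instance in $\mathcal P(h)$. Let $Q^{\max}(h)$ be the maximum of $Q$ over the rearrangements of $h$. Define $Q^{\rm sym}(h)$ like $Q(h)$, with $\mathcal P(h)$ replaced by its union over all rearrangements.

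By truncation, lower bounds on these quantities also apply to guarantees that hold with probability $1-\delta\ge3/4$.

**Additional notation.** The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of the logarithms of $N$, $M$, $1/\delta$, $\max_r h_r$ and $\max_r H_r$, while $\widetilde\Omega$ hides powers of $\log N$ only. Note that $\sum_{r,s}\min\{h_r,h_s\}=\sum_j(2j-1)h_{(j)}$.

## 4. Main algorithm

The routine `Probe`$(i,j,w)$ of Lemma A.1 uses $\widetilde O(w)$ comparisons. With high probability it returns either the correct order or `unsure`, and it returns the order if $H_{i,j}\le w$. Its $\nu$-th call is given failure probability $\delta/(2\nu^2)$.

The algorithm stores every returned order in a transitively closed graph $G$, which has an extra root $0$ above all items. Let ${\rm up}(v)$ consist of $v$ and its ancestors. The vertices $v$ for which ${\rm up}(v)$ is totally ordered in $G$ form a tree $\mathcal T$ rooted at $0$. Each path from the root is a candidate for the top of the ranking. The algorithm keeps the number of leaves small and tries to extend every candidate at each rank in turn.

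**Algorithm 1** `Rank-with-Profile`$(h,\kappa,\delta)$

1. Set $c_z=0$ for every item $z$.
2. For $r=1,\dots,N-1$:
   - Run `Prune`$(\kappa)$.
   - List all pairs $(y,z)$ such that $y$ has depth $r$ in $\mathcal T$ and $z$ is maximal in $G\setminus{\rm up}(y)$.
   - Call `Probe`$(y,z,h_r)$ on each listed pair.
3. Run `Prune`$(0)$ and return the order along the path $\mathcal T$.

**Algorithm 2** `Prune`$(\kappa)$

While $\mathcal T$ has more than $2\kappa+1$ leaves, perform the following round.

1. Let $B$ be the set of vertices of $\mathcal T$ that have a sibling.
2. For each $z\in B$, increase $c_z$ by one. If $c_z$ is now a power of two, call `Probe`$(z,v,c_z)$ for every other item $v$.

## 5. Main theoretical results

### 5.1. Upper bounds of sample complexity

**Theorem 5.1.** *Let $0\le\kappa<N$ be an integer. On any instance satisfying Assumption 3.1, the following holds with probability at least $1-\delta$. Algorithm 1 returns $\sigma$. If the instance lies in $\mathcal P(h)$, the algorithm uses*
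$$\widetilde O\Big((\kappa+1)^2\sum_jh_j+N\sum_{j>\kappa}h_{(j)}\Big)$$
*comparisons. Otherwise it uses $\widetilde O((\kappa+1)^2\sum_jh_j+N\sum_rH_r)$.*

*Remark 5.2.* For the profiles of Table 1, the choices $\kappa=k$ and $\kappa=0$ give $\widetilde O(\min\{k^3,Nk\}H)$. Suppose $k\le N^{1/2-\varepsilon}$ and $M,H$ are polynomial in $N$. Then an algorithm that is $\delta$-correct on all instances beats $N\sum_rH_r$ by a polynomial factor on *every* instance whose hardnesses are exactly $h$.

**Theorem 5.3.** *If $h$ is monotone, then $Q(h)=\widetilde O(\sum_jj\,h_{(j)})$.*

### 5.2. Lower bounds of sample complexity

The following results hold for every $M$.

**Theorem 5.4** (Every profile). *For every $h$, we have $Q(h)\ge c\sum_jj\,h_{(j)}/\log^7N$.*

One might expect this bound to be tight for all profiles. If the learner knows the ranking down to the start of an easy stretch, it can follow that stretch to the next hard rank and test $O(k)$ possible successors. Our main theorem shows that no algorithm achieves this rate in general.

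**Theorem 5.5** (Cubic lower bound). *For every $1\le k<N$ there is a set $R\subseteq[N-1]$ of size $k$ such that, whenever $h_r\ge H\ge4$ for all $r\in R$,*
$$Q(h)\ge c\,2^{-C\sqrt{\log k}}\min\{k^3,Nk\}\,H.$$

The proof makes some nonadjacent pairs informative. These *decoys* leave the learner unsure which easy stretch the ranking has entered, so it must search for both ends of the next link. The difficulty is that decoys must agree with $\sigma$. If the learner finds a source of many decoys ahead of time, it can use that item as a quicksort pivot.

We therefore route the ranking through a butterfly network of small degree and hide each source at a random address. An address becomes cheap to find only after the learner has found both the previous source in the same switch and the part of the ranking that used it. Appendix B.4 gives the construction.

**Corollary 5.6.** *For every $h$, we have $Q^{\max}(h)\ge N^{-o(1)}\sum_j\min\{j^2,N\}h_{(j)}$. Moreover, let*
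$$\Sigma=\sum_jh_j,\qquad \gamma=\min_{0\le\kappa<N}\Big\{\frac{(\kappa+1)^2}N+\frac{\sum_{j>\kappa}h_{(j)}}\Sigma\Big\}.$$
*Then $\gamma^2N^{1-o(1)}\Sigma\le Q^{\max}(h)\le\widetilde O(\gamma N\Sigma)$.*

Suppose $M$ and $h$ are polynomial in $N$. Then some rearrangement attains the bound of Jin et al. within $N^{o(1)}$ exactly when $\gamma=N^{-o(1)}$. A polynomial saving for all rearrangements occurs exactly when $N^{1/2-\Omega(1)}$ entries carry all but an $N^{-\Omega(1)}$ fraction of $\Sigma$.

**Theorem 5.7** (Unknown ranks). *For every $h$ and $2\le k<N$, we have $Q^{\rm sym}(h)\ge cNk\,h_{(k)}$. Consequently $Q^{\rm sym}(h)\ge cN\sum_{j\ge2}h_{(j)}/\log N$.*

## 6. Conclusion and future work

Under WST, the order of the adjacent hardnesses can change the sample complexity polynomially. With $k$ dominant pairs at known ranks, the cost ranges from about $k^2H$ to about $\min\{k^3,Nk\}H$. It remains open to remove the factor $2^{O(\sqrt{\log k})}$, to close the gap in Corollary 5.6 for profiles with many scales, and to determine $Q(h)$ when the hard ranks are random.

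**Limitations.** The lower bounds use identical oracles and arbitrarily small gaps on most nonadjacent pairs. They are for constant confidence. They concern the classes $\mathcal P(h)$, in which a link may be easier than its bound.

## A. Proof of technical lemmas

The first lemma is a simplified form of the comparison guarantee of Saad et al. (2023).

**Lemma A.1.** *For $w\ge1$, there is a routine `Probe`$(i,j,w)$ that always uses $\widetilde O(w)$ comparisons and satisfies the following with probability at least $1-\delta$. It returns the correct order or `unsure`, and it returns the order if $H_{i,j}\le w$.*

*Proof.* Let $b=1+\lfloor\log_2M\rfloor$ and $\alpha_s^2=M/(sbw)$. For each power of two $s\le M$ with $\alpha_s\le1/2$, draw $\lceil(M/s)\ln(2/\delta)\rceil$ uniformly random oracles. Let $D$ be the total number of draws. Query each oracle drawn for $s$ exactly $\lceil2\alpha_s^{-2}\ln(4D/\delta)\rceil$ times. If some empirical mean differs from $1/2$ by at least $\alpha_s/2$, return the order it indicates. The cost is $\widetilde O(w)$.

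By Hoeffding's inequality, with probability at least $1-\delta/2$ every mean has error less than its $\alpha_s/2$. In that case any returned order is correct.

Now sort the gaps in decreasing order. Their squares sum to at most $\sum_s s\Delta_{(s)}^2$, where $s$ runs over the powers of two up to $M$. So if $H_{i,j}\le w$, some such $s$ has $\Delta_{(s)}\ge\alpha_s$. One of the best $s$ oracles is drawn for this $s$ with probability at least $1-\delta/2$, and it triggers the test. □

A *planted family* consists of a random variable $\theta$ with finite range, a ranking $\sigma_\theta$, a fixed set of *public* arcs, and a set $E_\theta$ of at most $K$ further *hidden* arcs. All arcs agree with $\sigma_\theta$, and every link is an arc. An *arc query* asks whether an ordered pair belongs to $E_\theta$.

Given $H\ge4$, let $I_{\theta,\zeta}$ be the instance with ranking $\sigma_\theta$ in which every oracle has gap $1/2$ on public arcs, gap $H^{-1/2}$ on hidden arcs, and gap $\zeta\in(0,1/2]$ elsewhere. It lies in $\mathcal P(h)$ if $h_r\ge H$ at every hidden link.

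**Lemma A.2.** *Let $0<J\le K$. Suppose that every deterministic algorithm with at most $q$ arc queries finds $\sigma_\theta$ with probability at most $e^{-J}/4$. If an algorithm makes at most $T$ comparisons and succeeds with probability at least $3/4$ on every $I_{\theta,\zeta}$, then*
$$T\ge qH(J/K)^2/512.$$

*Proof.* Since $T$ is finite, the success probability is continuous in $\zeta$, so we may take $\zeta=0$. Put $\epsilon=H^{-1/2}$ and $\eta=J/K$. By averaging, the hypothesis also covers randomized algorithms. Two arc queries simulate a comparison, so $2T>q$. This proves the claim if $\epsilon>\eta/16$.

Assume $\epsilon\le\eta/16$. Give each ordered pair $a$ a coin whose heads probability is $1/2+2\epsilon$ if $a\in E_\theta$ and $1/2$ otherwise. To compare a nonpublic pair, choose one of its two orientations uniformly, toss that coin, and let the first item win on heads. This produces the correct distribution.

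Start with $\Lambda_a=1$. Multiply it by $1+4\epsilon$ when coin $a$ shows heads and by $1-4\epsilon$ when it shows tails. When $\Lambda_a\ge1+\eta/2$ for the first time, say that $a$ *fires*, and freeze $\Lambda_a$. Then always $\Lambda_a\le(1+\eta/2)(1+\eta/4)\le1+\eta$.

Consider a simulation that tosses each coin fairly until it fires, then makes one arc query and uses the true bias from then on. For every $\theta$, the ratio of the true probability of a transcript to its simulated probability is $\prod_{a\in E_\theta}\Lambda_a\le e^J$. Thus the true probability of succeeding with at most $q$ firings is at most $1/4$. It follows that the expected number of firings in the true experiment is at least $q/2$.

In the true experiment, a toss multiplies an unfrozen $\Lambda_a\le3/2$ by $1+X$, where $X^2=16\epsilon^2$ and $\mathbb EX\in\{0,16\epsilon^2\}$. The expected increase of $\sum_a(\Lambda_a-1)^2$ is therefore
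$$2(\Lambda_a-1)\Lambda_a\,\mathbb EX+16\epsilon^2\Lambda_a^2\le60\epsilon^2.$$
Each fired coin contributes at least $\eta^2/4$ to this sum. Hence $60\epsilon^2T\ge q\eta^2/8$. □

The next lemma concerns a deterministic query process driven by finitely many discrete random variables $(\xi_g)$, each of whose indices is *open* or *closed*. The state determines the next query and a list of mutually exclusive *witnesses*. A witness prescribes the values at some closed indices. If a witness holds, the query is *lucky* and those indices are opened. In either case, the process then computes its next state by reading only open values, possibly opening further indices one at a time.

**Lemma A.3.** *Suppose that the witnesses have total probability at most $p$, conditioned only on the open values. Suppose this holds in every nonfinal state, including states reached by sometimes ignoring a witness. Then the probability of at least $J$ lucky queries among the first $q$ is at most $(eqp/J)^J$.*

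*Proof.* Fix a set $I$ of $J$ times. Modify the process so that it ignores witnesses at times outside $I$ and aborts if a query at a time in $I$ is not lucky. Each unaborted history of this process is exactly the event that its open indices have the recorded values. So it passes all $J$ tests with probability at most $p^J$. If the first $J$ lucky times of the original process are $I$, the two processes agree through the last of these times. Sum over the $\binom qJ$ choices of $I$. □

We also use two elementary facts. First, a uniformly random injection into a set of size $D$ takes $j$ prescribed values with probability at most
$$(D-j)!/D!\le(D!)^{-j/D}\le(e/D)^j.\tag{A.1}$$
Second,
$$Q(h)\ge c\,h_{(1)}.\tag{A.2}$$
For (A.2), give the hardest link gap $h_{(1)}^{-1/2}$ in one of the two directions, and give all other pairs gap $1/2$. The learner must then determine the sign of a coin's bias.

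## B. Proofs of theorems

### B.1. Proof of Theorem 5.1

With probability at least $1-\delta$, all calls to `Probe` behave as in Lemma A.1. Assume that they do.

Call an item *loose* if $G$ lacks the arc from its true predecessor, where the predecessor of the best item is $0$. An item in $\mathcal T$ that is not loose has its true predecessor as its parent. So at most one child of any vertex is not loose.

*Cost of pruning.* Consider a round of `Prune`$(\kappa)$ that starts with $n\ge2\kappa+2$ leaves. The number of children minus one, summed over the internal vertices, equals $n-1$. Hence $|B|\le2(n-1)$, and $B$ contains at least $n-1$ loose items. Set aside the $\kappa$ items whose incoming links are hardest. At least $n-1-\kappa\ge|B|/4$ loose items remain.

An item with incoming link $r$ stops being loose before its counter reaches $2H_r$. So all calls to `Prune`$(\kappa)$ together make at most $8\sum_{j>\kappa}H_{(j)}$ increments. The probes triggered by an item $z$ cost $\widetilde O(Nc_z)$ in total. These calls therefore cost $\widetilde O(N\sum_{j>\kappa}H_{(j)})$.

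*Cost of extending.* The vertices at depth $r$ form an antichain of $\mathcal T$. For $y\in\mathcal T$, every maximal vertex of $G\setminus{\rm up}(y)$ has all its ancestors in ${\rm up}(y)$. These vertices therefore also lie in $\mathcal T$ and form an antichain. So iteration $r$ lists at most $(2\kappa+1)^2$ pairs, at cost $\widetilde O(h_r)$ each.

*Correctness.* Suppose the instance is in $\mathcal P(h)$ and links $1,\dots,r-1$ are in $G$. Then $\sigma^{-1}(r)$ has depth $r$ in $\mathcal T$, so link $r$ is listed and found. By induction, step 3 makes no comparisons. The first bound follows from $H_{(j)}\le h_{(j)}$.

On any other instance, the pruning argument with $\kappa=0$ bounds the total cost of pruning by $\widetilde O(N\sum_rH_r)$. At the end, $\mathcal T$ has a single leaf $y$. A maximal vertex outside ${\rm up}(y)$ would belong to $\mathcal T$, so there is none. Thus $\mathcal T$ contains all items in the correct order. □

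### B.2. Proof of Theorem 5.3

By symmetry, assume $h_1\ge\dots\ge h_{N-1}$. Suppose all links $r>k$ are known, which holds initially for $k=N-1$. Let $U$ be the set of items known to be below at most $k$ other items. It contains the best $k+1$ items. The items of ranks $k+1,\dots,N$ form a known chain, so $|U|\le2k+1$.

Probe all pairs in $U$ with $w=h_{\lfloor k/2\rfloor+1}$, and replace $k$ by $\lfloor k/2\rfloor$. This preserves the invariant. Each of the $O(\log N)$ rounds costs $\widetilde O(k^2h_{\lfloor k/2\rfloor+1})\le\widetilde O(\sum_jjh_j)$. □

### B.3. Proof of Theorem 5.4

Let $s=\lceil\log_2N\rceil$. Since $\sum_jjh_{(j)}\le(1+\ln N)\max_kk^2h_{(k)}$, it suffices to prove $Q(h)\ge ck^2h_{(k)}/s^6$ for each $k$. Put $n=\lfloor k/(2s^2)\rfloor$. By (A.2), we may assume that $n$ exceeds a large constant.

The $k$ largest entries of $h$ cut the ranks into $k+1$ intervals. Among the sets of $s$ intervals, at least
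$$\binom{k+1}s\Big/N\ge\Big(\frac k{2s}\Big)^s>s!\,(n-1)^s$$
have the same total length. The sunflower lemma (Erdős and Rado, 1960) states that any family of more than $s!(n-1)^s$ sets of size $s$ contains $n$ sets whose pairwise intersections all coincide. Deleting this common part leaves $n$ disjoint nonempty *petals*. Each has at most $s$ intervals, and all have the same total length $\ell$.

Fix $n$ disjoint chains of $\ell$ items and assign them to the petals by a uniform bijection. Each chain fills the ranks of its petal in order, and the other items have fixed ranks. Arcs between consecutive items of a chain are public, as are links between two fixed items. The remaining links are hidden. There are at most $K=2sn$ of them, all at the $k$ chosen ranks.

Apply Lemma A.3 with the chains as indices and their petals as values. A query is lucky if it is a hidden arc meeting a closed chain, and its witness specifies the petals of its closed chains. Any other query meeting a closed chain has answer no. The remaining answers are determined by open values.

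Stop after $J=\lfloor n/8\rfloor$ lucky queries, so that at most $n/4$ chains are ever open. The rank of one endpoint of a link determines the petal of the other. Hence we may take $p=2/n$.

An algorithm that outputs the true ranking can meet every chain with a hidden arc using $n$ more queries, which forces $J$ lucky queries. Its success probability with $q$ queries is thus at most $(2e(q+n)/(nJ))^J$. For $q=cn^2$, this is at most $e^{-3J}\le e^{-J}/4$. Lemma A.2 with $H=h_{(k)}$ gives $Q(h)\ge c'n^2h_{(k)}/s^2$. □

### B.4. Proof of Theorem 5.5

Let $F\ge2$ be a power of two, let $d\ge1$, and write $L=F^d=2^\lambda$. Let $m$ be a multiple of $L$. We choose these parameters in Step 6. For $0\le x<L$, write $\bar x=L-1-x$.

**Step 1: Routes.** Number base-$F$ digits from the least significant. For $i\in[d]$, a *switch of level $i$* is a set of $F$ integers in $[0,m)$ that differ only in digit $i$. There are $n=dm/F$ switches. Give each switch $\beta$ a uniformly random permutation $\pi_\beta$ of its members.

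There are $m$ *phases* $t=0,\dots,m-1$. The route of phase $t$ is $u_1=t$, $u_{i+1}=\pi_\beta(u_i)$, where $\beta$ is the level-$i$ switch containing $u_i$. Put $a_t=u_{d+1}$.

Each switch $\beta$ has $F+1$ *cells* $(\beta,j)$, of *classes* $j=0,\dots,F$. For $j<F$, put $(\beta,j)^+=(\beta,j+1)$, and say that $(\beta,j)$ *sits on* the member of $\beta$ whose varying digit is $j$. Phase $t$ *uses* the level-$i$ cell $g_i(t)$ that sits on $u_i$.

The integer $u_i$ shares its first $i-1$ digits with $a_t$ and its other digits with $t$. Also, each map $t\mapsto u_i$ is a bijection. This gives two facts.

- **(R1)** The pair $(t,a_t)$ determines the route, and $\lfloor a_t/L\rfloor=\lfloor t/L\rfloor$. At most $L$ possible pairs give a route that uses a given cell.
- **(R2)** Each cell of class below $F$ is used exactly once. The cells of a switch are used in increasing order of class.

**Step 2: The planted family.** The items are partitioned into the following fixed chains, and arcs between consecutive items of a chain are public.

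- There are $m$ *leaf chains* $A_0,\dots,A_{m-1}$ of length $2L$.
- There are $m$ *key chains* $B_0,\dots,B_{m-1}$ of length $(2d+1)(L+3)$.
- For each class $j$, there are $n$ *cell chains* of length $(L-1)\mathbf 1[j\ge1]+(L+1)\mathbf 1[j<F]$.

Choose a uniform permutation $t\mapsto b_t$ of $\{0,\dots,m-1\}$ and uniform integers $y_t\in[0,L)$. Within each class, assign cells to cell chains by a uniform bijection $g\mapsto C_g$. Choose uniform integers $x_g\in[0,L)$, except that $x_g=0$ in class $0$. All choices are independent. Write $\omega=(\pi,b,y)$, and call $\xi_g=(C_g,x_g)$ the *address* of $g$.

We build a list by removing runs of items from the tops of the chains. During phase $t$, the operation ${\rm Mix}(Z,z)$ does the following.

- It takes one item from $B_{b_t}$.
- For $s=0,\dots,\lambda-1$, it takes $2^s$ items. They come from $Z$ if bit $s$ of $z$ is $1$, and from $B_{b_t}$ otherwise.
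- It takes one more item from $B_{b_t}$.

It thus takes $z$ items from $Z$ and $\bar z+2$ from $B_{b_t}$, in runs whose lengths do not depend on $z$.

The phases are executed in order. Phase $t$ has four parts.

1. For $i=1,\dots,d$, take one item from $C_{g_i(t)}$. This item is the *pivot* of $g_i(t)$.
2. Take $\ell_t+1$ items from $A_{a_t}$, where $\ell_t=t\bmod L$. The first is the pivot of $A_{a_t}$.
3. Perform ${\rm Mix}(A_{a_t},y_t)$.
4. For $g=g_1(t),\dots,g_d(t)$, perform ${\rm Mix}(C_g,\bar x_{g^+})$ and then ${\rm Mix}(C_{g^+},x_{g^+})$.

By (R2), the pivot of a cell $g$ is item number $x_g+1$ of $C_g$.

The list has two kinds of arcs. First, there is an arc between consecutive list items that lie on different chains. Second, for $j\le j'<F$, there is an arc from the pivot of $(\beta,j)$ to the item that follows the pivot of $(\beta,j')$. The arcs with $j<j'$ are the decoys. By (R2), all arcs point forward in the list.

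Build a second list and its arcs by the same rules, with two changes. Remove items from the *bottoms* of the chains, and replace $\ell_t$, $y_t$ and each $x_g$ of positive class by their complements. Together the two lists exhaust every chain exactly:

- A leaf chain loses $(\ell_t+1+y_t)+(\bar\ell_t+1+\bar y_t)=2L$ items.
- A key chain loses $L+3$ items for each of its $2d+1$ mixes.
- A cell chain loses $x_g+\bar x_g=L-1$ items if its class is positive, and another $2+\bar x_{g^+}+x_{g^+}=L+1$ if its class is below $F$.

The ranking is the first list followed by the reverse of the second. The hidden arcs are the arcs of the first list and the reversed arcs of the second. All public and hidden arcs agree with this ranking. The two lists end at consecutive items of $B_{b_{m-1}}$, so the link between them is public.

There are at most $12dLm$ items. Each phase has $d+1+(2d+1)(\lambda+2)\le11\lambda^2$ runs, and their lengths are deterministic. Therefore **all hidden links lie in a fixed set of at most $22\lambda^2m$ ranks**. The number of hidden arcs is at most $K=24\lambda^2Fm$.

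**Step 3: Contacts.** From now on, a query specifies one of the two lists and asks whether an ordered pair is an arc of that list. Two such queries simulate an arc query. Positions on chains are counted in that list's order of removal, and $\ell_t,y_t,x_g$ denote the values used in that list.

The *targets* of a level-$i$ switch $\beta$ are the $F$ level-$(i+1)$ cells sitting on its members. If $i=d$, they are the leaf chains $A_u$ with $u\in\beta$. Let $\Gamma_t$ consist of the cells $g_i(t)$ and $g_i(t)^+$ for $i\in[d]$, together with $g_1(t+1)$ if $t<m-1$.

There is a fixed set $\mathcal D$ of at most $11\lambda^2$ integers such that every arc has one of the following forms.

- **(I)** It joins $A_{a_t}$ and $B_{b_t}$, at positions whose sum lies in $\ell_t+\mathcal D$.
- **(II)** It joins $C_g$ and $B_{b_t}$ for some $g\in\Gamma_t$, at positions whose sum lies in $x_g-y_t+\mathcal D$.
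- **(III)** It goes from the pivot of a cell to the pivot of a target of that cell's switch.

To verify this, note that the position sum of an arc inside a mix equals the number of items already removed from its two chains when the mix starts, plus a constant depending only on the step. These starting numbers are as follows, where $g=g_i(t)$.

| Mix | Removed from the other chain | Removed from $B_{b_t}$ |
|---|---|---|
| With $A_{a_t}$ | $\ell_t+1$ | $0$ |
| With $C_g$ | $x_g+1$ | $\bar y_t+2+(i-1)(L+3)$ |
| With $C_{g^+}$ | $0$ | $\bar y_t+4+(i-1)(L+3)+x_{g^+}$ |

The arc from part 2 to part 3 has sum $\ell_t+2$. Consecutive mixes meet on the key chain. The arc leaving the phase has sum $\bar y_t+3+d(L+3)+x_{g_1(t+1)}$. All remaining arcs have form (III).

Call any query of form (I), (II) or (III) a *contact*, whether or not it is an arc. It contacts the phase and the cells named in its form, which is at most one phase and at most two cells. A query that is not a contact has answer no.

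The construction and the table also give two facts about the answers.

- **(D1)** The arcs meeting $B_{b_t}$ are determined by $\xi$ and the *record* $(t,a_t,b_t,y_t)$.
- **(D2)** Given $\omega$, the answer to a contact is determined by the addresses of the contacted cells, together with $\xi_{g^+}$ if the contact has form (II) and $t$ uses $g$.

Fix a deterministic algorithm, and keep the following accounts. Initially no phase is *seen*, and exactly the cells of class $0$ are *open*. A query is *lucky* if it contacts a closed cell. After a query, its contacted phase becomes seen and its contacted cells become open. We then apply this rule until nothing changes:

> If an open cell $g$ is used by a seen phase, open $g^+$.

Put
$$S=\Big\lfloor\frac m{12F}\Big\rfloor,\qquad J=\Big\lfloor\frac S{2F\ln m}\Big\rfloor,$$
and assume $J\ge1$. Stop as soon as $S$ phases are seen or $J$ queries have been lucky. Let $\mathcal E_1$ be the event that we stop within $q$ queries with $J$ lucky queries. Let $\mathcal E_2$ be the event that we stop within $q$ queries with fewer.

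**Step 4: Lucky queries are rare.** We claim that
$$\mathbb P(\mathcal E_1)\le\Big(\frac{70e\lambda^2F^2q}{JmL}\Big)^J.\tag{B.1}$$

Condition on $\omega$ and apply Lemma A.3 to the addresses. A witness assigns closed cells and offsets to those cell chains of the query that no open cell owns, in such a way that the query is a contact. Distinct witnesses are mutually exclusive.

If a query has such a chain and is not lucky, then it is not a contact. Its answer is no and the accounts do not change. In all other cases, its contacts can be read from open addresses. The rule of Step 3 then opens the one further address that (D2) may require. So the process has the form required by the lemma.

In any positive class, at most $dS+2J\le n/4$ cells are open. This follows from the opening and stopping rules alone, so it remains true if witnesses are ignored. Given the open addresses, a closed cell therefore has a specified address with probability at most $2/(nL)$. Two closed cells have specified addresses with probability at most $4/(nL)^2$. We now count witnesses.

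- For form (II), the key chain determines $t$. There are at most $2d+1$ choices of $g$ and $11\lambda^2$ choices of $x_g$.
- For form (III) with one closed cell, the other endpoint leaves at most $F$ choices of that cell. The queried position determines its offset.
- For form (III) with two closed cells, there are at most $nF^2$ pairs of cells, and the positions determine both offsets.

Since $L\ge F$, the total probability is at most
$$\frac{66d\lambda^2+4F}{nL}\le\frac{70\lambda^2F^2}{mL}.$$
This proves (B.1).

**Step 5: Phases are expensive without lucky queries.** We claim that
$$\mathbb P(\mathcal E_2)\le\Big(\frac{33e^{d+3}\lambda^2q}{SmL}\Big)^S.\tag{B.2}$$

Now condition on $\xi$. Call a switch *spoiled* if some query, up to and including the last one before stopping, contacts one of its cells while that cell is closed. On $\mathcal E_2$, at most $2J$ switches are spoiled. Describe the run by three pieces of data:

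1. the spoiled switches and their permutations;
2. the $S$ times at which a new phase is seen;
3. the records of those phases, in order.

The run can be replayed from this description, with each record read only at its listed time. A query involving the key chain of a seen phase is answered by (D1). A query involving any other key chain is not a contact, so its answer is no.

For a query with no key chain, $\xi$ tells us whether it has form (III). If it does not, the answer is no. Suppose it does, with source $(\beta,j)$. The answer is yes unless the target lies on the route of a phase using one of $(\beta,0),\dots,(\beta,j-1)$. If $\beta$ is spoiled, we read this from $\pi_\beta$. If $\beta$ is not spoiled, then $(\beta,j)$ was already open, and its switch has had cells opened only by the rule of Step 3. All $j$ of these phases have then been seen, and their records give their routes by (R1).

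We count the descriptions. For the first piece there are at most $(1+nF!)^{2J}\le m^{2FJ}\le e^S$ choices. For the second there are at most $(eq/S)^S$. At each listed time the replay supplies the query, which determines $b_t$. The rest of the record is restricted as follows.

- For form (I), the query determines $a_t$. There are at most $|\mathcal D|$ choices of $\ell_t$, each of which determines $t$ by (R1). There are $L$ choices of $y_t$.
- For form (II), the query and $\xi$ determine $g$ and leave at most $|\mathcal D|$ choices of $y_t$. Phase $t$ uses $g$, uses the cell preceding $g$, or satisfies $g=g_1(t+1)$. By (R1), each case allows at most $L$ pairs $(t,a_t)$.

So each record has at most $33\lambda^2L$ possible values.

Finally, $S$ compatible records prescribe $dS$ distinct values of the switch permutations, $S$ values of $b$, and $S$ values of $y$. Recall that $\omega$ is independent of $\xi$. By (A.1), it agrees with these records with probability at most
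$$\big((e/F)^d\,(e/m)\,L^{-1}\big)^S=\big(e^{d+1}/(mL^2)\big)^S.$$
Multiplying by the number of descriptions proves (B.2).

**Step 6: Choice of parameters.** By (A.2), we may assume that $k$ exceeds a large constant. Set
$$F=2^{\lceil\sqrt{\log_2k}\rceil},\qquad W=\min\{k,N/k\}.$$
We must prove $Q(h)\ge k^2WH/F^{O(1)}$. If $W<F^2$, then $N<kF^2$, and Theorem 5.4 gives this bound for any $R$.

Otherwise let $L=F^d$ be the largest power of $F$ not exceeding $W/F$. Let $m$ be the largest multiple of $L$ not exceeding $k/(22\log_2^2k)$. Then
$$1\le d\le\sqrt{\log_2k},\qquad L\ge W/F^2,\qquad m\ge k/(44\log_2^2k).$$
Also $12dLm\le N$ and $22\lambda^2m\le k$. Place any unused items at the top in a fixed order, with public arcs to all lower items. Let $R$ be a set of $k$ ranks containing the fixed set from Step 2, shifted accordingly. Every instance $I_{\theta,\zeta}$ of our family then lies in $\mathcal P(h)$.

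Take $q=\lfloor cJmL/(e^d\lambda^2F^2)\rfloor$, with $c$ small enough that (B.1) and (B.2) are each at most $e^{-5J}$. The quantities $e^d$, $\lambda$, $k/m$, $m/J$ and $K/J$ are all at most $F^{O(1)}$. So for large $k$ we have
$$J\ge1,\qquad q\ge2S,\qquad q\ge k^2W/F^{O(1)}.$$

Consider a deterministic algorithm with at most $q/4$ arc queries, and simulate it with at most $q/2$ list queries. After it outputs a ranking, query the link from part 2 to part 3 in each of the first $S$ phases of the first list. The ranks of these links are fixed, so the output specifies the queries. If the output is correct, these queries contact $S$ distinct phases, and $\mathcal E_1\cup\mathcal E_2$ occurs.

The success probability is therefore at most $2e^{-5J}\le e^{-J}/4$. Lemma A.2 gives
$$Q(h)\ge\frac{qH}{2048}\Big(\frac JK\Big)^2\ge\frac{k^2WH}{F^{O(1)}}.\qquad\square$$

### B.5. Proof of Corollary 5.6

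Place the $k$ largest entries of $h$ on the set $R$ of Theorem 5.5. The first claim then follows from
$$V:=\sum_j\min\{j^2,N\}h_{(j)}\le(1+\ln N)\max_k\min\{k^3,Nk\}h_{(k)}.$$
The upper bound on $Q^{\max}$ is Theorem 5.1. It remains to show $V\ge\gamma^2N\Sigma/16$.

Taking $\kappa=0$ shows that $\gamma\le2$. If $\gamma N<2$, the claim follows from $V\ge\Sigma$. Otherwise take $\kappa+1=\lfloor\sqrt{\gamma N/2}\rfloor$. The definition of $\gamma$ gives $\sum_{j>\kappa}h_{(j)}\ge\gamma\Sigma/2$. Each of these entries has weight at least $(\kappa+1)^2\ge\gamma N/8$ in $V$. □

### B.6. Proof of Theorem 5.7

By (A.2), we may assume that $N$ is large. Put $n=\lfloor k/2\rfloor$ and $D=N-n-1$, so that $D\ge(N-1)/2\ge n$. Take a public chain of $N-n$ items. Insert the other $n$ items into its $D$ internal gaps by a uniform injection. The $K=2n\le k$ links meeting inserted items are hidden. With $H=h_{(k)}$, every resulting instance belongs to $\mathcal P(h')$ for some rearrangement $h'$ of $h$.

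Fix a deterministic algorithm with $q$ arc queries. If its output is correct, $n$ more queries give a positive answer for each inserted item. The first positive answer for an item determines its gap, and hence all later answers about it. So a successful injection is determined by the set of these $n$ first times.

By (A.1), the success probability is at most
$$\binom{q+n}n\Big(\frac eD\Big)^n\le\Big(\frac{e^2(q+n)}{nD}\Big)^n.$$
For $q=\lfloor cnN\rfloor$, this is at most $e^{-3n}\le e^{-n}/4$. Lemma A.2 with $J=n$ proves the first claim. The second follows from $\sum_{j\ge2}h_{(j)}\le(\ln N)\max_{k\ge2}kh_{(k)}$. □
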